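# On scaled nonconvex sets in set optimization and the limits of their reduction to vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder and Gerlach reduced set optimization problems to vector optimization problems when the values are translates of a fixed bounded set, suitable multiples of such a set, boxes, or balls. We ask whether translation and scaling can be combined. Thus we study values $\{c\}+rH$, where $H\subset\mathbb R^m$ is compact and possibly nonconvex and the ordering cone $C$ has nonempty interior. A reduction must preserve the minimal solutions on every feasible subset and may not add variables.

For the set less order relation a reduction always exists. For the u-less order relation, and symmetrically for the l-less one, the answer depends on $H$. Suppose that $H-C$ is nonconvex and that either $H$ is finite, or $H$ is a finite union of polytopes and $C$ is polyhedral. Then some compact range of $(c,r)$ admits no finite dimensional reduction, even with a discontinuous objective map and an arbitrary convex cone. Convexity is nevertheless not the dividing line. For a class of smooth nonconvex shapes in every dimension $m\ge2$ we construct nonlinear reductions on every compact range with $r>0$. For smooth planar domains satisfying a nondegeneracy condition on the curvature, this is possible if and only if the maximal elements of $H$ form a connected set. The dimension needed is unbounded over the reducible shapes, even in the plane and on one fixed range.

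**Key Words:** Set optimization, Set approach, Vectorization, Nonconvex values, Lower bounds, Test instances

**Mathematics subject classifications (MSC 2020):** 06A06, 49J53, 90C26, 90C29

## 1 Introduction

In set optimization with the set approach, feasible points are ranked by comparing whole sets. Such problems become much easier to handle if each set can be replaced by a vector without changing the ranking. Eichfelder and Gerlach [2] began to separate the problems which allow this from those which do not. They showed that the values $\{c\}+H$ can be replaced by $c$ [2, Theorem 3.4]. Under a positivity assumption, the values $rH$ can be replaced by $r$ [2, Theorem 3.10]. In both results the bounded set $H$ may be nonconvex, and the l-less, u-less, and set less order relations are all covered. Position and size vary together in [2] only for boxes and balls.

This leads to the question whether the two results on an arbitrary shape $H$ can be merged into one on the values $\{c\}+rH$. For convex $H$ a positive answer follows from Jahn's description of the set relations by linear functionals [9]. For nonconvex $H$ these functionals see only the convex hull.

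To our knowledge, later work does not answer the question. The reduction for boxes is applied to robust learning in [6]. The vectorization schemes in [3, 4] allow nonconvex values, and for some classes, including finite values of bounded cardinality, they recover the weakly minimal solutions exactly. However, they introduce additional variables, so they do not assign one vector to each set. Here we keep the variables fixed, as in [2], but allow any objective map and any convex cone of any finite dimension.

For the set less order relation the two results merge for every $H$, and the proof is short. Our main results concern the other two relations. We first prove a lower bound on the dimension of a reduction in terms of nested copies of $H-C$ which touch each other. The bound is infinite for all nonconvex polyhedral sets $H-C$ and for all finite $H$ without a greatest element. One might therefore expect that reductions exist only if $H-C$ is convex. This is true for affine objective maps, but we show that it is false in general. For smooth planar domains with nondegenerate curvature, in a sense specified below, the correct condition is connectedness of the set of maximal elements. Our nonlinear reductions require $(c,r)$ to range over a compact set with $r>0$. Their dimension depends on this set and on $H$.

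The construction uses Glaeser's inequality for nonnegative functions [7] and the Malgrange preparation theorem. Its general plan is to create slack in a compact family of extremal functions and then to move the family into a finite dimensional space. This plan is familiar from the embedding theorem of Burago and Ivanov for Finsler manifolds [1].

Section 2 fixes the notion of a reduction and collects the tools. Section 3 contains the lower bound, the construction, and the classification in the plane. In Section 4 we draw consequences for test instances.

## 2 Basic notions and tools

Let $m\ge2$, let $C\subset\mathbb R^m$ be a pointed, closed, convex cone with nonempty interior and dual cone $C^\star$, and let $H\subset\mathbb R^m$ be nonempty and compact. For a convex cone $K$ containing $0$ we write $w\le_K w'$ if $w'-w\in K$. The set relations are

$$A\preccurlyeq^l_C B:\Leftrightarrow B\subset A+C,\qquad A\preccurlyeq^u_C B:\Leftrightarrow A\subset B-C,$$

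and $A\preccurlyeq^s_C B$ means that both hold. For any of these preorders, one element is *strictly smaller* than another if the relation holds and the reverse relation does not. A feasible point is a *minimal solution* of a set optimization problem, or an *efficient solution* of a vector optimization problem, if no feasible point has a strictly smaller value.

**Theorem 2.1.** [9, Theorem 2.1] *Let $A,B\subset\mathbb R^m$ be nonempty and compact. If $A\preccurlyeq^l_C B$, then $\min_A\ell\le\min_B\ell$ for all $\ell\in C^\star$. If $A\preccurlyeq^u_C B$, then $\max_A\ell\le\max_B\ell$ for all $\ell\in C^\star$. The second implication is an equivalence if $B-C$ is convex.*

We put $X:=\mathbb R^m\times(0,\infty)$ and

$$F(x):=\{c\}+rH\quad\text{for }x=(c,r)\in X.$$

**Definition 2.2.** Let $Q\subset X$ and $\diamond\in\{l,u,s\}$. A *$\diamond$-reduction on $Q$ of dimension $N$* consists of a map $f\colon Q\to\mathbb R^N$ and a convex cone $K\subset\mathbb R^N$ with the following property. For every nonempty $S\subset Q$, the minimal solutions of $\min_{x\in S}F(x)$ w.r.t. $\preccurlyeq^\diamond_C$ are exactly the efficient solutions of $\min_{x\in S}f(x)$ w.r.t. $K$. We call $H$ *$\diamond$-reducible* if every compact $Q\subset X$ has a $\diamond$-reduction.

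No regularity of $f$ is required, and $K$ need not be closed or pointed. By composition, a reduction on $Q$ applies to every problem in which $(c,r)$ is a function of other decision variables with values in $Q$. It is essential that $S$ varies, since a single nonempty solution set can always be reproduced by an indicator function.

Feasible sets with two elements show that $(f,K)$ is a reduction if and only if, for all $x,y\in Q$,

$$F(x)\text{ is strictly smaller than }F(y)\iff f(x)\text{ is strictly smaller than }f(y).\tag{1}$$

A sufficient condition is

$$F(x)\preccurlyeq^\diamond_C F(y)\iff f(x)\le_K f(y).\tag{2}$$

The reductions in [2] and those constructed below satisfy (2). Our lower bounds use only (1).

Since $A\preccurlyeq^l_C B$ is equivalent to $-B\preccurlyeq^u_C-A$, the set $H$ is l-reducible if and only if $-H$ is u-reducible. We therefore do not state results on the l-less order relation separately. We write

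$$D:=H-C,\qquad D_x:=\{c\}+rD,\qquad x\preceq y:\Leftrightarrow D_x\subset D_y\Leftrightarrow F(x)\preccurlyeq^u_C F(y).$$

A function on a subset of $X$ is *increasing* if it preserves $\preceq$.

Fix $e\in\operatorname{int}C$ and abbreviate $x+\tau e:=(c+\tau e,r)$. For $x\preceq y$ we say that $x$ *touches* $y$, or that $D_x$ touches $D_y$, if $D_x$ meets $\partial D_y$. As $H$ is compact, this holds if and only if $x+\varepsilon e\not\preceq y$ for all $\varepsilon>0$.

Put $d:=m-1$ and choose linear coordinates $(s,t)\in\mathbb R^d\times\mathbb R$ with $e=(0,1)$. Then $C=\{(v,t)\mid t\ge\sigma(v)\}$ for a finite sublinear function $\sigma$, and

$$D=\{(s,t)\mid t\le\theta(s)\}\quad\text{with}\quad\theta(s):=\max_{(v,t)\in H}\big(t-\sigma(v-s)\big).$$

The Lipschitz function $\theta$ is a coordinate form of the separation functional of [5]. For $x=(c,r)$ with $c=(a,b)$, the set $D_x$ is the hypograph of

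$$\theta_x(\xi):=b+r\,\theta\Big(\frac{\xi-a}{r}\Big).$$

Hence $x\preceq y$ means $\theta_x\le\theta_y$. By Theorem 2.1 the linear functions

$$u_\ell(c,r):=\ell(c)+r\max_H\ell,\qquad\ell\in C^\star,$$

are increasing. All norms of vectors are Euclidean.

**Lemma 2.3.** *If $D$ is nonconvex, then there is a linear function $T$ with $T(y)-T(x)\ge\|y-x\|$ whenever $x\preceq y$. In particular, $\preceq$ is antisymmetric.*

*Proof.* Suppose that all $u_\ell$ vanish at a nonzero vector of $\mathbb R^{m+1}$. Its last component is nonzero, because $C^\star$ has interior points. So there is a $z$ with $\max_H\ell=\ell(z)$ for all $\ell\in C^\star$, and thus $H\subset\{z\}-C$. A maximizer $h\in H$ of some $\ell\in\operatorname{int}C^\star$ satisfies $z-h\in C$ and $\ell(z-h)=0$, so $h=z$. Then $D=\{z\}-C$ is convex, a contradiction.

Hence the functions $u_\ell$ contain a basis of the dual space of $\mathbb R^{m+1}$. A large multiple of the sum of this basis serves as $T$. □

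Let $\mathcal E_p$ denote the ring of germs of $C^\infty$ functions at a point $p$. A smooth map $\rho$ has *finite multiplicity* at $s_0$ if the ideal in $\mathcal E_{s_0}$ generated by the components of $\rho-\rho(s_0)$ contains all monomials $(s-s_0)^\alpha$ of some degree. In this case $s_0$ is an isolated solution of $\rho(s)=\rho(s_0)$. For a real function of one variable the condition says that some derivative of positive order is nonzero at $s_0$. We need the following form of the Malgrange preparation theorem.

**Theorem 2.4.** [8, Chapter IV, Theorem 3.6] *Let $\mathcal M$ be a finitely generated module over $\mathcal E_{(s_0,\lambda_0)}$, and let $\mathfrak m$ be the maximal ideal of the subring $\mathcal E_{\lambda_0}$. If $\mathcal M/\mathfrak m\mathcal M$ is a finite dimensional real vector space, then $\mathcal M$ is finitely generated over $\mathcal E_{\lambda_0}$.*

## 3 Reducible and irreducible shapes

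### 3.1 Affine reductions

We begin with the cases in which a linear objective map suffices. The first result shows that the reduction for balls in [2, Theorem 3.22] depends neither on roundness nor on convexity.

**Theorem 3.1.** *For all $(c,r),(c',r')\in X$,*

$$\{c\}+rH\preccurlyeq^s_C\{c'\}+r'H\iff c+rh\le_C c'+r'h\ \text{ for all }h\in H.$$

*Hence there is an s-reduction on $X$ of dimension $m+1$. For $C=\mathbb R^m_+$ one may also use the natural ordering and the $2m$ objectives $c_i+r\min_{h\in H}h_i$ and $c_i+r\max_{h\in H}h_i$.*

*Proof.* The right-hand side clearly implies the left-hand side. Conversely, let $\ell\in C^\star$. By Theorem 2.1 the affine function $t\mapsto\ell(c'-c)+(r'-r)t$ is nonnegative at $\min_H\ell$ and at $\max_H\ell$. So it is nonnegative at $\ell(h)$ for every $h\in H$. Since $C$ is closed, the right-hand side follows.

Now (2) holds with $f(x):=x$ and $K:=\{(w,\varrho)\mid\{w\}+\varrho H\subset C\}$. The last assertion follows by considering each coordinate separately. □

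Let $\ker D$ be the set of all $z$ such that $[z,p]\subset D$ for every $p\in D$. It is closed, and it equals $D$ if and only if $D$ is convex.

**Theorem 3.2.** *Every compact $Q\subset X$ has a u-reduction with affine $f$ if and only if $D$ is convex.*

*Proof.* If $D$ is convex, Theorem 2.1 gives (2) for $f(x):=x$ and $K:=\{w\mid u_\ell(w)\ge0\ \forall\ell\in C^\star\}$.

Conversely, let $z\in\operatorname{int}D$ and $x_t:=((1-t)z,t)$. For all small $t_0>0$ we have $F(x_{t_0})\subset\operatorname{int}D$, so $F(x_{t_0})$ is strictly smaller than $F(x_1)=H$. Take an affine reduction on $\{x_t\mid t_0\le t\le1\}$. For $t_0\le t<1$ the vector $f(x_1)-f(x_t)$ is a positive multiple of $f(x_1)-f(x_{t_0})$, and (1) yields $x_t\preceq x_1$. As $t_0$ is arbitrarily small, $z\in\ker D$. Since $\operatorname{int}D$ is dense in $D$, we obtain $\ker D=D$. □

### 3.2 A lower bound for arbitrary reductions

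To avoid any assumption on $f$ and $K$, we need a substitute for continuity. Let $K\subset\mathbb R^N$ be a convex cone, and let $\varphi\colon[0,1]\to\mathbb R^N$ satisfy $\varphi(\tau)\le_K\varphi(\tau')$ for $\tau\le\tau'$. We call $\tau\in(0,1)$ *regular* if for all $\varepsilon_0\in(0,1-\tau]$ and $M\ge1$ there is an $\varepsilon\in(0,\varepsilon_0)$ with

$$M\big(\varphi(\tau+\varepsilon)-\varphi(\tau)\big)\le_K\varphi(\tau+\varepsilon_0)-\varphi(\tau).$$

**Lemma 3.3.** *Every nonempty open interval in $(0,1)$ contains a nonempty open interval in which all but countably many points are regular.*

*Proof.* Choose an open subinterval $J$ for which the linear span $L$ of the increments $\varphi(\tau')-\varphi(\tau)$, with $\tau<\tau'$ in $J$, has the least possible dimension. Every open subinterval of $J$ then gives the same span. Let $K_J\subset K$ be the convex cone generated by these increments, and let $K_J^\star$ be its dual cone in $L^\star$. If $K_J^\star=\{0\}$, then $K_J=L$ and every point of $J$ is regular. So assume $K_J^\star\neq\{0\}$.

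Let $v$ be the increment over a nondegenerate interval in $J$. The increments $v'$ over its subintervals span $L$ and satisfy $v\pm v'\in K_J$. Hence $v$ is an interior point of $K_J$ in $L$.

Choose finitely many elements of $K_J^\star$ which span its linear hull. Each of them, applied to $\varphi-\varphi(\tau_0)$ for a fixed $\tau_0\in J$, gives a monotone real function on $J$. Outside a countable set all these functions are continuous. Let $\tau$ be such a point and put $v_\varepsilon:=\varphi(\tau+\varepsilon)-\varphi(\tau)$. By monotonicity it suffices to consider $\varepsilon_0$ with $\tau+\varepsilon_0\in J$.

For unit vectors $\mu\in K_J^\star$, the numbers $\mu(v_{\varepsilon_0})$ have a positive lower bound, while $\mu(v_\varepsilon)\to0$ uniformly as $\varepsilon\downarrow0$. For small $\varepsilon$ we thus have $\mu(v_{\varepsilon_0}-Mv_\varepsilon)>0$ for all such $\mu$. By separation, $v_{\varepsilon_0}-Mv_\varepsilon$ is an interior point of $K_J$, and so it belongs to $K$. □

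**Theorem 3.4.** *Let $D$ be nonconvex. Let $y_0\preceq y_1\preceq\dots\preceq y_n$ and $x_1,\dots,x_n\preceq y_0$ be such that, for each $j$, the parameter $x_j$ touches $y_{j-1}$ but not $y_j$. Let $Q$ contain the translates of these $2n+1$ parameters by $\tau e$ for all $\tau\in[0,1]$. Then every u-reduction on $Q$ has dimension at least $n$.*

*Proof.* Let $(f,K)$ be a u-reduction. By Lemma 2.3 and (1), the map $f$ is increasing. Applying Lemma 3.3 successively to the curves $\tau\mapsto f(x_j+\tau e)$, we find a $\tau$ which is regular for all of them. We replace all $x_j$ and $y_j$ by their translates by $\tau e$. This preserves the order and the touching relations.

Put $w_j:=f(y_j)-f(y_0)$, so that $0=w_0\le_K w_1\le_K\dots\le_K w_n$. We claim that $w_1,\dots,w_n$ are linearly independent. Otherwise some $w_j$ with $j\ge1$ is a linear combination of $w_0,\dots,w_{j-1}$. Then $w_j\le_K Mw_{j-1}$ for some $M\ge1$. Together with $f(y_0)-f(x_j)\in K$ this gives

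$$f(y_j)-f(x_j)\le_K M\big(f(y_{j-1})-f(x_j)\big).$$

Since $x_j$ does not touch $y_j$, we have $x_j+\varepsilon_0e\preceq y_j$ for a small $\varepsilon_0>0$. By regularity there is an $\varepsilon>0$ with

$$M\big(f(x_j+\varepsilon e)-f(x_j)\big)\le_K f(x_j+\varepsilon_0e)-f(x_j)\le_K f(y_j)-f(x_j).$$

The last two displays imply $f(x_j+\varepsilon e)\le_K f(y_{j-1})$. By (1), the vector $f(x_j+\frac\varepsilon2e)$ is strictly smaller than $f(x_j+\varepsilon e)$, and hence strictly smaller than $f(y_{j-1})$. Using (1) again, we get $x_j+\frac\varepsilon2e\preceq y_{j-1}$. This is impossible, as $x_j$ touches $y_{j-1}$. □

The bound becomes infinite when a contact persists for some time during a motion and is then lost.

**Lemma 3.5.** *Let $D$ be nonconvex. Each of the following conditions implies that $H$ is not u-reducible.*

*(i) There are a one-parameter group $(\gamma_t)_{t\in\mathbb R}$ of translations or of positive homotheties, with $\gamma_tD$ increasing in $t$, and an $x\in X$ with $D_x\subset D$, such that $D_x$ touches $\gamma_tD$ for some but not all $t>0$.*

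*(ii) Some line through a point $z\in\ker D\cap\operatorname{int}D$ contains a nondegenerate segment of $\partial D$.*

*Proof.* (i) The times $t\ge0$ at which $D_x$ touches $\gamma_tD$ form an interval with endpoints $0$ and $t_*\in(0,\infty)$. For $n\in\mathbb N$ define $y_j$ and $x_j$ by

$$D_{y_j}=\gamma_{jt_*/n}D,\qquad D_{x_j}=\gamma_{(j-1/2)t_*/n-t_*}D_x.$$

The second index is negative for $j\le n$, so $x_j\preceq y_0$. Up to an element of the group, the pairs $(D_{x_j},D_{y_{j-1}})$ and $(D_{x_j},D_{y_j})$ equal $(D_x,\gamma_tD)$ with $t=t_*-t_*/(2n)$ and $t=t_*+t_*/(2n)$, respectively. So the touching assumptions of Theorem 3.4 hold. All parameters involved lie in a compact subset of $X$ which does not depend on $n$. This set has no u-reduction.

(ii) Let $\gamma_t$ be the homothety with centre $z$ and ratio $\exp(t)$, and take $D_x=D$. The sets $\gamma_tD$ increase because $z\in\ker D$. For small $t>0$ the segment overlaps its image, so $D$ touches $\gamma_tD$. For large $t$ we have $H\subset\operatorname{int}\gamma_tD$, because $z\in\operatorname{int}D$. Thus (i) applies. □

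**Theorem 3.6.**

*(i) A finite set $H$ is u-reducible if and only if it has a greatest element w.r.t. $\le_C$.*

*(ii) If $C$ is polyhedral, then a finite union $H$ of polytopes is u-reducible if and only if $H-C$ is convex.*

*Proof.* Sufficiency follows in both cases from Theorem 3.2. For necessity we first note the following. The set $\ker D$ contains all lower bounds of $H$, so it meets $\operatorname{int}D$. The set $\operatorname{int}D$ is connected and dense in $D$. Hence, if $D$ is nonconvex, there is a point

$$z\in\partial(\ker D)\cap\operatorname{int}D.\tag{3}$$

(i) Let $h^1,\dots,h^k$ be the maximal elements of $H$, with $k\ge2$. Near $h^i$ the set $D$ coincides with $\{h^i\}-C$. It follows that $\ker D=\bigcap_i(\{h^i\}-C)\ne D$, so $D$ is nonconvex. The point $z$ in (3) lies on the boundary of some $\{h^i\}-C$, and $z\neq h^i$ because $h^i\in\partial D$. The part of $[z,h^i]$ near $h^i$ lies in $\partial D$, and Lemma 3.5(ii) applies.

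(ii) Let $D$ be nonconvex. The function $\theta$ is continuous and piecewise affine. Let $\alpha_1,\dots,\alpha_k$ be the affine functions which agree with $\theta$ on some nonempty open set. A point $(s_0,t_0)$ belongs to $\ker D$ if and only if, for every $v\in\mathbb R^d$, the function

$$r\mapsto r\big(\theta(s_0+v/r)-t_0\big)$$

is nondecreasing on $(0,\infty)$. While $s_0+v/r$ lies in the interior of a piece on which $\theta=\alpha_i$, the derivative equals $\alpha_i(s_0)-t_0$. For a dense set of $v$ the boundaries of the pieces are met only finitely often. Therefore

$$\ker D=\{(s_0,t_0)\mid t_0\le\alpha_i(s_0)\text{ for all }i\}.$$

The point $z$ in (3) thus lies on the graph of some $\alpha_i$. A relatively open part of this hyperplane belongs to $\partial D$, and Lemma 3.5(ii) applies again. □

### 3.3 Smooth nonconvex shapes

We now construct reductions for nonconvex $D$. Let $\hat\theta$ be the least concave majorant of $\theta$, whose hypograph is $\operatorname{conv}H-C$, and let

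$$E:=\operatorname{cl}\{s\in\mathbb R^d\mid\theta(s)<\hat\theta(s)\}.$$

We use the following assumptions.

- **(A1)** $\theta$ is differentiable and $\nabla\theta$ is Lipschitz continuous on $\mathbb R^d$.
- **(A2)** $E$ is compact.
- **(A3)** Whenever $\nabla\theta(s)\in\nabla\theta(E)$, the function $\theta$ is $C^\infty$ near $s$ and $\nabla\theta$ has finite multiplicity at $s$.

The increasing functions $x\mapsto\theta_x(\xi)$ determine $\preceq$, but they span an infinite dimensional space. However, at a maximum point $\xi$ of $\theta_x-\theta_y$ both functions have the same gradient $\lambda$. We may therefore change $x\mapsto\theta_x(\xi)$, as long as it remains increasing and keeps its values where $\nabla\theta_x(\xi)=\lambda$. The next two lemmas use this freedom to reach a finite dimensional space.

**Lemma 3.7.** *Let $\Sigma\subset\mathbb R^d$ be a closed ball and $\lambda_0\in\mathbb R^d$. Let $(s,\lambda)\mapsto\rho_\lambda(s)\in\mathbb R^k$ be $C^\infty$ near $\Sigma\times\{\lambda_0\}$, and let $\rho_{\lambda_0}$ have finite multiplicity at each point of its zero set $Z$ in $\Sigma$. Let $(s,\lambda)\mapsto\varphi_\lambda(s)\in\mathbb R$ be $C^1$ near $\Sigma\times\{\lambda_0\}$ and $C^\infty$ near $Z\times\{\lambda_0\}$.*

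*Then for every $\eta>0$ there are $n\in\mathbb N$ and a neighbourhood $U$ of $\lambda_0$ such that, for each $\lambda\in U$,*

$$\varphi_\lambda=P_\lambda+\rho_\lambda^\top R_\lambda\rho_\lambda\quad\text{on }\Sigma,$$

*where $P_\lambda$ is a polynomial of degree at most $n$ and $R_\lambda$ is a symmetric matrix function with $\|R_\lambda\|_{C^1(\Sigma)}\le\eta$.*

*Proof.* The set $Z=\{s_1,\dots,s_p\}$ is finite. There are $\nu\in\mathbb N$ and small disjoint closed balls $B_i$ around the $s_i$ with the following two properties. The function $\varphi_{\lambda_0}$ is smooth near $B_i$. On $B_i$ every monomial $(s-s_i)^\alpha$ with $|\alpha|=\nu$ has the form $\rho_{\lambda_0}^\top G_{i\alpha}\rho_{\lambda_0}$ with a smooth symmetric matrix function $G_{i\alpha}$.

We use the following gluing step twice. Suppose that $\psi$ is $C^1$ and that $\psi=\rho_\lambda^\top R_i\rho_\lambda$ on fixed disjoint balls around the $s_i$. Choose smooth cutoff functions $\chi_i$ which are supported in these balls and equal $1$ near $s_i$. For $\lambda$ close to $\lambda_0$, the matrix function

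$$R:=\sum_i\chi_iR_i+\Big(1-\sum_i\chi_i\Big)\frac{\psi}{\|\rho_\lambda\|^2}\,I\tag{4}$$

is well defined and satisfies $\psi=\rho_\lambda^\top R\rho_\lambda$ on $\Sigma$. Its $C^1$ norm is at most a constant times the sum of the $C^1$ norms of $\psi$ and the $R_i$. The constant depends only on $\rho$ and the cutoff functions.

*Step 1: the case $\lambda=\lambda_0$.* There are polynomials $P$ for which $\psi:=\varphi_{\lambda_0}-P$ is arbitrarily small both in $C^1(\Sigma)$ and in every $C^{\nu+1}(B_i)$. To obtain them, cut off $\varphi_{\lambda_0}$, convolve with a Gaussian, and truncate the power series. After a small correction by Hermite interpolation, all derivatives of $\psi$ of order less than $\nu$ vanish on $Z$.

By Taylor's formula, $\psi=\sum_{|\alpha|=\nu}\psi_{i\alpha}(s)(s-s_i)^\alpha$ on $B_i$, where the $\psi_{i\alpha}$ are smooth and arbitrarily small in $C^1(B_i)$. Applying (4) with $R_i:=\sum_\alpha\psi_{i\alpha}G_{i\alpha}$ gives

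$$\varphi_{\lambda_0}=P+\rho_{\lambda_0}^\top R^0\rho_{\lambda_0},\qquad\|R^0\|_{C^1(\Sigma)}\le\eta/2.$$

This identity holds on $\Sigma$ and near $Z$, and $R^0$ is smooth near $Z$.

*Step 2: nearby $\lambda$.* Put $\psi_\lambda:=\varphi_\lambda-P-\rho_\lambda^\top R^0\rho_\lambda$. Then $\psi_{\lambda_0}=0$, and $\psi_\lambda\to0$ in $C^1(\Sigma)$ as $\lambda\to\lambda_0$. Near $Z\times\{\lambda_0\}$ we can write

$$\psi_\lambda(s)=\sum_{j=1}^d(\lambda-\lambda_0)_j\,\psi^j(s,\lambda)$$

with smooth functions $\psi^j$.

Let $\mathcal J_i\subset\mathcal E_{(s_i,\lambda_0)}$ be the ideal generated by all products of two components of $\rho$, and put $\mathcal M:=\bigoplus_i\mathcal E_{(s_i,\lambda_0)}/\mathcal J_i$. Modulo $\mathfrak m$, the $i$-th summand is spanned by the monomials $(s-s_i)^\alpha$ with $|\alpha|<\nu$. By Theorem 2.4, $\mathcal M$ is finitely generated over $\mathcal E_{\lambda_0}$. By Hermite interpolation, finitely many polynomials $\pi_1(s),\dots,\pi_q(s)$ span $\mathcal M/\mathfrak m\mathcal M$. By Nakayama's lemma they generate $\mathcal M$.

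Thus each $\psi^j$ is congruent, modulo all $\mathcal J_i$ simultaneously, to one combination of $\pi_1,\dots,\pi_q$ with coefficients depending smoothly on $\lambda$. Multiplying by $(\lambda-\lambda_0)_j$ and summing, we obtain $P'_\lambda\in\operatorname{span}\{\pi_1,\dots,\pi_q\}$ with

$$\psi_\lambda-P'_\lambda=\rho_\lambda^\top R_{i,\lambda}\rho_\lambda$$

on fixed smaller balls around the $s_i$. Here $P'_\lambda\to0$ and $R_{i,\lambda}\to0$ in $C^1$ as $\lambda\to\lambda_0$. By (4), $\psi_\lambda-P'_\lambda=\rho_\lambda^\top R'_\lambda\rho_\lambda$ on $\Sigma$ with $R'_\lambda\to0$ in $C^1(\Sigma)$. The assertion follows with $P_\lambda:=P+P'_\lambda$ and $R_\lambda:=R^0+R'_\lambda$. □

Let $V_n$ be the space of functions $g$ on $X$ for which $r^ng(c,r)$ is a polynomial of degree at most $n+1$. These spaces are finite dimensional, increase with $n$, and contain all $u_\ell$.

**Lemma 3.8.** *Let $D$ be nonconvex and let (A1) and (A3) hold. Let $Q\subset X$ be compact and convex, let $\Xi\subset\mathbb R^d$ be compact, and let $\lambda_0\in\nabla\theta(E)$. Then there are $n\in\mathbb N$ and a neighbourhood $U$ of $\lambda_0$ with the following property. For all $\xi\in\Xi$ and $\lambda\in U$ there is a $g\in V_n$ which is increasing on $Q$ and satisfies*

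$$g(x)=\theta_x(\xi)\quad\text{for all }x\in Q\text{ with }\nabla\theta_x(\xi)=\lambda.\tag{5}$$

*Proof.* For $\xi\in\Xi$ and $x=(a,b,r)\in Q$ write $s_x:=(\xi-a)/r$, so that $\nabla\theta_x(\xi)=\nabla\theta(s_x)$. Let $\Sigma$ be a closed ball containing all these points, and let $\Sigma'$ be a larger concentric closed ball. By (A3) and compactness there is a $\kappa>0$ such that $\theta$ is $C^\infty$ near the compact set

$$W:=\{s\in\Sigma'\mid\|\nabla\theta(s)-\lambda_0\|\le2\kappa\}.$$

Choose $\chi\in C^\infty(\mathbb R^d)$ with $\chi=1$ near $0$ and $\chi(v)=0$ for $\|v\|\ge\kappa$. For $\|\lambda-\lambda_0\|<\kappa$ put

$$\rho_\lambda(s):=\Theta(\nabla\theta(s)-\lambda),\qquad\Theta(v):=\big(\chi(v)v,\ 1-\chi(v)\big).$$

The map $\Theta$ is Lipschitz and vanishes only at $0$. On $\Sigma'\setminus W$ we have $\rho_\lambda=(0,1)$. So $\rho$ is $C^\infty$ near $\Sigma\times\{\lambda_0\}$, and by (A3) it satisfies the assumptions of Lemma 3.7. All constants below are independent of $\xi$, $\lambda$, $x$, and $y$.

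*Step 1: an inequality of Glaeser type.* We show that there is an $M>0$ with

$$\|\rho_\lambda(s_y)-\rho_\lambda(s_x)\|^2\le M\|y-x\|\big(\theta_y(\xi)-\theta_x(\xi)\big)\quad\text{for }x\preceq y\text{ in }Q.\tag{6}$$

We may assume that $x\ne y$ and that $s_x$ or $s_y$ lies in $W$, since otherwise the left-hand side is zero. Put $\psi:=\theta_y-\theta_x\ge0$.

There are constants $\delta\in(0,1]$ and $M_1>0$ such that, on the ball of radius $\delta$ around $\xi$, the number $L:=M_1\|y-x\|$ bounds both the norm and the Lipschitz constant of $\nabla\psi$. Indeed, suppose first that $\|y-x\|\le\delta$. If $\delta$ is small enough, then for $x'=(a',b',r')\in[x,y]$ and $\|\xi'-\xi\|\le\delta$ the points $(\xi'-a')/r'$ stay in a fixed compact neighbourhood of $W$ on which $\theta$ is smooth. So the derivatives of $(x',\xi')\mapsto\theta_{x'}(\xi')$ up to order three are uniformly bounded there, and the mean value theorem applies. If $\|y-x\|>\delta$, the claim follows from (A1) and the boundedness of $\nabla\theta$.

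With $h:=-\delta\nabla\psi(\xi)/L$ we have $\|h\|\le\delta$ and

$$0\le\psi(\xi+h)\le\psi(\xi)+\nabla\psi(\xi)^\top h+\frac L2\|h\|^2\le\psi(\xi)-\frac{\delta}{2L}\|\nabla\psi(\xi)\|^2.$$

Since $\nabla\psi(\xi)=\nabla\theta(s_y)-\nabla\theta(s_x)$ and $\Theta$ is Lipschitz, (6) follows.

*Step 2: definition of $g$.* Take $T$ from Lemma 2.3, put $M_2:=1+\max_Q|T|$, and fix $\varepsilon>0$ with

$$\varepsilon M\big(2M_2^2+M_2\operatorname{diam}Q\big)\le1.\tag{7}$$

Apply Lemma 3.7 to $\theta$ and to $\|\rho_\lambda\|^2$, with an $\eta$ chosen below. For a common $n$ and $U$ this gives

$$\theta=P_\lambda+\rho_\lambda^\top R_\lambda\rho_\lambda,\qquad\|\rho_\lambda\|^2=\tilde P_\lambda+\rho_\lambda^\top\tilde R_\lambda\rho_\lambda\quad\text{on }\Sigma.$$

Define

$$g(x):=b+rP_\lambda(s_x)+\varepsilon T(x)\tilde P_\lambda(s_x).$$

Then $g\in V_n$. On $Q$ we have

$$g(x)=\theta_x(\xi)+\rho_\lambda(s_x)^\top A(x)\rho_\lambda(s_x),$$

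where

$$A(x):=\varepsilon T(x)I-rR_\lambda(s_x)-\varepsilon T(x)\tilde R_\lambda(s_x).$$

This proves (5). We choose $\eta$ so small that the sum of the last two terms of $A$ has operator norm at most $\varepsilon$ and Lipschitz constant at most $\varepsilon/2$ on $Q$. Then $\|A(x)\|\le\varepsilon M_2$. Moreover, for $x\preceq y$ all eigenvalues of $A(y)-A(x)$ are at least $\frac\varepsilon2\|y-x\|$.

*Step 3: monotonicity.* Let $x\preceq y$ in $Q$ with $\Delta:=\|y-x\|>0$. Put $v:=\rho_\lambda(s_y)$ and $w:=v-\rho_\lambda(s_x)$. Then

$$\begin{aligned}
v^\top A(y)v-(v-w)^\top A(x)(v-w)
&=v^\top\big(A(y)-A(x)\big)v+2v^\top A(x)w-w^\top A(x)w\\
&\ge\frac{\varepsilon\Delta}{2}\|v\|^2-2\varepsilon M_2\|v\|\|w\|-\varepsilon M_2\|w\|^2\\
&\ge-\varepsilon\Big(\frac{2M_2^2}{\Delta}+M_2\Big)\|w\|^2\\
&\ge-\big(\theta_y(\xi)-\theta_x(\xi)\big).
\end{aligned}$$

The second inequality follows by minimizing over $\|v\|$, and the third from (6) and (7). Hence $g(x)\le g(y)$. □

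**Theorem 3.9.** *If (A1), (A2), and (A3) hold, then $H$ is u-reducible. If in addition $D$ is nonconvex, then on every compact $Q\subset X$ the equivalence (2) can be achieved with a pointed, closed, convex cone and with objectives which are polynomials in $c$, $r$, and $1/r$.*

*Proof.* By Theorem 3.2 we may assume that $D$ is nonconvex. We may also replace $Q$ by its convex hull. The sets

$$\Xi:=\{a+rs\mid(a,b,r)\in Q,\ s\in E\}\quad\text{and}\quad\nabla\theta(E)$$

are compact. Finitely many of the neighbourhoods from Lemma 3.8 cover $\nabla\theta(E)$. Let $n$ be the largest of the corresponding indices, and let $\mathcal G$ be the set of all functions in $V_n$ which are increasing on $Q$.

Let $x,y\in Q$ with $x\not\preceq y=(a',b',r')$. We claim that $g(x)>g(y)$ for some $g\in\mathcal G$. If no $u_\ell$ has this property, then $D_x\subset\operatorname{conv}D_y$ by Theorem 2.1. The nonempty set on which $\theta_x>\theta_y$ is then contained in the compact set $\{a'\}+r'E$. So $\theta_x-\theta_y$ attains a positive global maximum at a point $\xi$ of this set. There

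$$\lambda:=\nabla\theta_x(\xi)=\nabla\theta_y(\xi)\in\nabla\theta(E).$$

Lemma 3.8 provides a $g\in\mathcal G$ with $g(x)=\theta_x(\xi)>\theta_y(\xi)=g(y)$, which proves the claim.

Choose a basis $f_1,\dots,f_N\in\mathcal G$ of the linear hull of $\mathcal G$. Put $f:=(f_1,\dots,f_N)^\top$ and

$$K:=\{w\in\mathbb R^N\mid\mu^\top w\ge0\text{ for all }\mu\in\mathbb R^N\text{ with }\mu^\top f\in\mathcal G\}.$$

This cone is closed and convex, and it is pointed because $K\subset\mathbb R^N_+$. The relation $f(x)\le_Kf(y)$ means that $g(x)\le g(y)$ for all $g\in\mathcal G$. By the claim, this is equivalent to $x\preceq y$. □

The assumptions hold for some nonconvex $D$ in every dimension and for every cone $C$ considered here.

**Example 3.10.** Choose the coordinates so that also the functional $(s,t)\mapsto t$ lies in $\operatorname{int}C^\star$. Let $B$ be the Euclidean unit ball, and let $B-C$ be the hypograph of $\theta_0$. The function $\theta_0$ is concave and Lipschitz. It satisfies (A1), because every boundary point of $B-C$ lies on a unit ball contained in $B-C$. For some $\delta>0$ we have $\theta_0(s)=\sqrt{1-\|s\|^2}$ on $\|s\|\le\delta$, and by concavity $\|\nabla\theta_0\|\ge\delta$ outside this ball.

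We cut a shallow circular groove into $B$. Subtract from the profile $\sqrt{1-\varrho^2}$ a smooth nonnegative bump supported in $(\delta/4,\delta/2)$, with small $C^1$ norm and large second derivative. We can arrange that the new profile $\vartheta$ satisfies $-\delta<\vartheta'<0$ on $[\delta/4,\delta/2]$ and that $\vartheta''$ is positive somewhere. By Sard's theorem, a slight change of the amplitude makes all zeros of $\vartheta''$ simple.

Let $\theta$ equal $\vartheta(\|s\|)$ on $\|s\|\le\delta$ and $\theta_0$ elsewhere, and let $H$ be the part of $B$ on or below its graph. If the $C^1$ norm of the bump is small, the normals in the groove stay in $\operatorname{int}C^\star$, so $H-C$ is the hypograph of $\theta$. This set is nonconvex, and (A1) holds. Since $\theta\le\hat\theta\le\theta_0$, the set $E$ lies in the annulus $\delta/4\le\|s\|\le\delta/2$, which gives (A2).

All points in (A3) satisfy $0<\|s\|<\delta$. In polar coordinates $\nabla\theta$ has there the form $(\varrho,\omega)\mapsto(-\vartheta'(\varrho),-\omega)$, so it has finite multiplicity. Thus $H$ is u-reducible. By Theorem 3.2, affine objective maps do not suffice.

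### 3.4 Shapes in the plane

Let now $m=2$ and $C=\mathbb R^2_+$. Besides the natural coordinates $(z_1,z_2)$ we use $s=(z_1-z_2)/2$ and $t=(z_1+z_2)/2$, in which $C=\{(s,t)\mid t\ge|s|\}$.

**Lemma 3.11.** *Let $\alpha<\beta$ and suppose that $\theta\in C^1(\mathbb R)$ has the following properties:*

- *$\theta'=1$ on $(-\infty,\alpha]$, $|\theta'|<1$ on $(\alpha,\beta)$, and $\theta'=-1$ on $[\beta,\infty)$;*
- *the restriction of $\theta$ to $[\alpha,\beta]$ is $C^\infty$, and its second derivative is negative at $\alpha$ and $\beta$ and has no zero of infinite order.*

*Then $H$ is u-reducible.*

*Proof.* Assumption (A1) is clear. Let $s\le\alpha$, or let $s>\alpha$ be sufficiently close to $\alpha$. Then $\theta'\ge\theta'(s)$ to the left of $s$ and $\theta'\le\theta'(s)$ to the right of $s$. So the tangent at $s$ majorizes $\theta$, and $\theta(s)=\hat\theta(s)$. The same argument applies at $\beta$. Hence $E$ is a compact subset of $(\alpha,\beta)$.

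The slopes in $\theta'(E)$ lie in $(-1,1)$. They are therefore attained only in $(\alpha,\beta)$, which gives (A3). Now apply Theorem 3.9. □

We denote by $\operatorname{Max}H$ the set of maximal elements of $H$ w.r.t. $\le_C$.

**Theorem 3.12.** *Let $H\subset\mathbb R^2$ be nonempty and compact.*

*(i) If $\operatorname{Max}H$ is disconnected, then $H$ is not u-reducible.*

*(ii) Let $H$ be a two-dimensional $C^\infty$ submanifold with boundary. Suppose that the curvature of $\partial H$ has no zero of infinite order and is nonzero wherever the tangent is parallel to one of the natural coordinate axes. Then $H$ is u-reducible if and only if $\operatorname{Max}H$ is connected.*

*Proof.* For $i=1,2$ let $q^i$ be the element of $\operatorname{Max}H$ with the largest coordinate $z_i$. The curve $\partial D$ consists of a horizontal ray ending at $q^2$, an arc $\Gamma$ from $q^2$ to $q^1$, and a vertical ray starting at $q^1$. We have $q^1,q^2\in\operatorname{Max}H\subset\Gamma$. Thus $\operatorname{Max}H$ is connected if and only if it equals $\Gamma$.

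(i) Take $p\in\Gamma\setminus\operatorname{Max}H$ and $h\in H\setminus\{p\}$ with $p\le_Ch$. The segment $[p,h]$ lies in $\partial D$ and is parallel to an axis. By symmetry let it be horizontal. Then $h_2=p_2<q^2_2$, since otherwise $p$ would lie on the horizontal ray strictly to the left of $q^2$. So the line through $[p,h]$ does not support $D$, and $D$ is nonconvex.

Choose $x=(c,r)$ such that $c+rq^2$ is the midpoint of $[p,h]$, with $r$ so small that $F(x)\subset\{h\}-C$. Let $\gamma_t$ be the translation by $t$ in the direction of the $z_1$-axis. For small $t>0$ the midpoint lies in $\gamma_t[p,h]$, so $D_x$ touches $\gamma_tD$. For large $t$ we have $\gamma_tq^2-h\in\operatorname{int}C$, so $D_x\subset\operatorname{int}\gamma_tD$. Lemma 3.5(i) applies.

(ii) By (i) only sufficiency remains. Let $\operatorname{Max}H=\Gamma$. Then $\Gamma$ is an arc of $\partial H$ along which both natural coordinates are strictly monotone. Its tangent is horizontal at $q^2$ and vertical at $q^1$. At an inner point the tangent cannot be parallel to an axis, because the nonzero curvature would give one coordinate a strict local extremum there.

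Hence $\theta$ has the first property in Lemma 3.11 and is smooth on $[\alpha,\beta]$. Its second derivative has no zero of infinite order. It is nonzero at $\alpha$ and $\beta$, and it is negative there since $|\theta'|\le1$. So Lemma 3.11 applies. □

A compact domain with regular real analytic boundary satisfies the curvature assumptions in (ii) after all but finitely many rotations. The two sides of the dividing line also lie arbitrarily close to each other.

**Corollary 3.13.** *For every nonempty compact $H\subset\mathbb R^2$ there are a u-reducible set $H'$ and a set $H''$ which is not u-reducible, such that $H'-C$ and $H''-C$ are arbitrarily close to $H-C$ in the Hausdorff distance.*

*Proof.* The function $\theta$ is $1$-Lipschitz, with slopes $1$ and $-1$ to the left and to the right of some interval $[\alpha,\beta]$. Approximate $\theta'$ in $L^1(\alpha,\beta)$ by a smooth function $p$ with $p(\alpha)=1$, $p(\beta)=-1$, $|p|<1$ in between, and $p'<0$ at both ends. By $C^1$ approximation with fixed end values we may take $p$ to be a polynomial. Let $H'$ be the graph of $\theta(\alpha)+\int_\alpha^sp$ over $[\alpha,\beta]$ and use Lemma 3.11.

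For $H''$ take a finite set close to $H$ without a greatest element and use Theorem 3.6(i). □

Finally we show that the dimension in Theorem 3.9 cannot be bounded in terms of $m$, $C$, and $Q$.

**Theorem 3.14.** *Let $Q:=\{(\tau e,r)\mid\tau\in[0,1],\ r\in[1,4]\}$. For every $n\in\mathbb N$ there is a u-reducible smooth arc $H\subset\mathbb R^2$ for which every u-reduction on $Q$ has dimension at least $n$.*

*Proof.* Choose a continuous function $p$ on $\mathbb R$ with the following properties:

- $p=1$ on $(-\infty,-1]$ and $p=-1$ on $[5,\infty)$;
- $p$ is $C^\infty$ on $[-1,5]$, with $p'<0$ on $[-1,\frac12]\cup(2,5]$;
- $p(0)=0$, $-1<p<0$ on $(0,1)$, and $p=0$ on $[1,2]$.

Put $\theta_0(s):=\int_1^sp$ and $k(s):=\theta_0(s)-sp(s)$. Then $k=0$ on $[1,2]$ and $k>0$ elsewhere. For $0<s<1$ this follows from the signs of $\theta_0$ and $p$. For $s\le0$ concavity gives $k(s)\ge\theta_0(0)>0$, and for $s>2$ it gives $k(s)\ge-2p(s)>0$. Moreover, $k$ is constant on each of the two outer half-lines. For $r>1$ we have

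$$r\theta_0(s/r)-\theta_0(s)=\int_1^rk(s/\varrho)\,d\varrho.\tag{8}$$

For $r\le2$ this nonnegative function of $s$ vanishes exactly on $[r,2]$. For $r>2$ it has a positive infimum.

Let $q:=2^{1/n}$ and $\omega(s):=s\sin(2\pi\log_qs)$ for $s>0$. Let $\chi$ be smooth with compact support in $(0,5)$ and with $\chi=1$ on $[\frac12,3]$. For small $\varepsilon>0$ put

$$\theta:=\theta_0+\varepsilon\chi\omega,$$

and let $H$ be the graph of $\theta$ over $[-1,5]$. For small $\varepsilon$ we have $|\theta'|<1$ on $(-1,5)$, so $D$ is the hypograph of $\theta$. We also have $\theta''<0$ on $[-1,\frac12]\cup[3,5]$.

On $[\frac12,3]$ we have $\theta''=p'+\varepsilon\omega''$, and $\omega''$ has finitely many zeros there, all simple. Each of them is a multiple zero of $\theta''$ for at most one $\varepsilon$. All other zeros of $\theta''$ are simple if $-\varepsilon$ is a regular value of $p'/\omega''$. By Sard's theorem we can therefore choose an arbitrarily small $\varepsilon$ for which Lemma 3.11 applies. Then $H$ is u-reducible.

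Since $q\omega(s/q)=\omega(s)$, the function $q\theta(s/q)-\theta(s)$ differs from (8) with $r=q$ by

$$\varepsilon\omega(s)\big(\chi(s/q)-\chi(s)\big).$$

This term has compact support and vanishes on the neighbourhood $[q/2,3]$ of $[q,2]$. So $D\subset qD$ for small $\varepsilon$. From $\theta(1)=\theta(2)=0$ we see that $D$ touches $2D=q^nD$. By (8) with $r=2q$, the set $D$ does not touch $2qD$ if $\varepsilon$ is small.

Theorem 3.4 now applies with $y_j:=(0,2q^j)$ for $j=0,\dots,n$ and $x_j:=(0,q^{j-1})$ for $j=1,\dots,n$. □

**Remark 3.15.** The graph of the unperturbed function $\theta_0$ over $[-1,5]$ satisfies all assumptions of Lemma 3.11 except the one on zeros of infinite order. It is not u-reducible, by Lemma 3.5(ii) with $z=0$ and the segment $[1,2]\times\{0\}$. So finite multiplicity cannot be dropped from Theorem 3.9.

## 4 Consequences for test instances

The test instances in [2, Section 4] have known solution sets because they come from vector optimization problems. Theorem 3.1 extends this source of instances. For the set less order relation and $C=\mathbb R^m_+$, the unit ball may be replaced by any compact set whose smallest enclosing box is $[-1,1]^m$, and the minimal solutions do not change. For the other two relations, a variable size can destroy reducibility.

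**Example 4.1.** Let $C=\mathbb R^2_+$, and let $H$ be the set of $14$ equally spaced points on a circle from [10, Example 4.7], see also [2, Example 3.1]. Its translates reduce to a problem with two objectives by [2, Theorem 3.4]. If the radius varies too, four objectives suffice for the set less order relation by Theorem 3.1. But $H$ has neither a greatest nor a least element. By Theorem 3.6(i) it is neither u-reducible nor l-reducible.

An instance without a reduction can still have a solution set which is easy to verify.

**Example 4.2.** In natural coordinates let $C=\mathbb R^2_+$, $e=(1,1)^\top$, and $H=\{(0,2)^\top,(1,1)^\top\}$. Consider

$$\min_{(\tau,r)\in S}\ \{\tau e\}+rH,\qquad S:=\Big\{(\tau,r)\ \Big|\ 1\le r\le4,\ \frac{4-r}{2}\le\tau\le3\Big\}.$$

A comparison of the four points involved gives

$$(\tau,r)\preceq(\tau',r')\iff\tau-\tau'\le\begin{cases}\max\{0,\,r'-2r\},&r\le r',\\ 2(r'-r),&r\ge r'.\end{cases}\tag{9}$$

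Every feasible point lies above a point of the lower edge $\tau=(4-r)/2$, so it suffices to compare points of this edge. For two distinct such points, (9) holds exactly if $r'\ge3r$. The set of minimal solutions w.r.t. $\preccurlyeq^u_C$ is therefore

$$\Big\{\Big(\frac{4-r}{2},\,r\Big)\ \Big|\ 1\le r<3\Big\}.$$

By (9), for $\tau=\tau'$ and $r\le r'$ the two parameters touch exactly if $r'\le2r$. In the variables $(\tau,r)$ take

$$y_j:=\Big(2,\ 2+\frac jn\Big),\qquad x_j:=\Big(2,\ 1+\frac{j-1}{2n}\Big).$$

Theorem 3.4 applies for every $n$. Thus this instance has no u-reduction on $S$ of any finite dimension, although it has only two variables and its values consist of two points which depend linearly on them.

We have not classified all compact shapes, and Theorem 3.9 gives no explicit bound on the dimension. We also do not know whether a set $H$ with nonconvex $H-C$ can have a single u-reduction on all of $X$.
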